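\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Cz}{\mathcal{C}_0}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\oB}{\overline{B}}
\newcommand{\der}{\mathrm{d}}

\title{The discount threshold for uniqueness in HJB equations\\ with an extension operator and gradient constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study a Hamilton--Jacobi--Bellman (HJB) equation with gradient constraint on a ball of $\R^d$, $d\ge2$. Its jump term has an integrable density and is evaluated through an extension operator, so that it acts as a signed kernel. We ask how large the discount must be for the solution to be unique. The answer is a max--min quantity $\rho$ of the kernel, which depends neither on the diffusion matrix nor on the drift. If the discount plus the jump intensity exceeds $\rho$, every continuous running cost has at most one solution. If it is less than $\rho$, some running cost, which is allowed to change sign, has two. We also show that every $C^1$ extension operator admits smooth data, with positive cost and an arbitrarily large ratio of discount to intensity, for which there is no solution. On the other hand, for a H\"older jump density that is positive on the doubled closed ball, a suitable smooth extension operator gives a unique solution for every positive discount and every non-negative $C^2$ cost.
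\end{abstract}

\section{Introduction and main results}

The purpose of this paper is to find how large the discount $q$ has to be for the HJB equation
\begin{equation}\label{orig}
\begin{cases}
\max\{qu-\Gamma u-h,\ |Du|^2-1\}=0,&\text{a.e. in }B,\\
u=0,&\text{on }\partial B,
\end{cases}
\end{equation}
to have at most one solution. Here $B=B_R(0)\subset\R^d$ and $d\ge2$. The data are the following.
\begin{enumerate}[(i)]
\item A discount $q>0$ and a running cost $h\in C(\oB)$.
\item An \emph{extension operator}, that is, a bounded linear map $E:C(\oB)\to C_b(\R^d)$ with $Ew=w$ on $\oB$. It is \emph{of class $C^k$} if it maps $C^k(\oB)$ into $C^k_b(\R^d)$, and \emph{smooth} if this holds for all $k$.
\item The operator
\[
\Gamma u(x)=\cL u(x)+\int_{\R^d}\bigl(Eu(x+z)-u(x)\bigr)\nu(\der z),
\qquad
\cL u=\tfrac12\tr(\sigma D^2u)+\langle\gamma,Du\rangle ,
\]
where $\nu(\der z)=\kappa(z)\der z$ is a measure with finite total mass $\nu_0$.
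\end{enumerate}

Without jumps, equations of this kind go back to Evans \cite{evans}. Their regularity was studied by Wiegner \cite{wiegner}, Ishii and Koike \cite{ik}, Soner and Shreve \cite{ss} and Hynd \cite{hynd}, among others. Problem \eqref{orig} was introduced by Moreno-Franco \cite{mf}, who took for $E$ a smooth operator of Stein's type. He assumed that the discount is large compared with the jump intensity, in order to apply the contraction principle; his condition holds whenever $q\ge3\nu_0$. Kelbert and Moreno-Franco \cite{km} later extended $u$ by zero instead. They obtained existence and uniqueness for non-negative costs and every positive discount, allowing also variable coefficients and jumps of infinite activity.

Extension by zero preserves order. An extension operator of class $C^1$ never does, because it continues $R^2-|x|^2$ by negative values. So \eqref{orig} has no comparison principle in general, and it is natural to ask whether a large discount is really needed, and how large. To our knowledge this has not been studied. Non-monotone jump terms have been treated over a finite horizon, see \cite{hm}, but no threshold arises there.

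Let $\Cz$ be the space of continuous functions on $\oB$ that vanish on $\partial B$, and let $\|\cdot\|$ be the supremum norm on $\oB$. Put
\begin{equation}\label{K}
q'=q+\nu_0,\qquad Kw(x)=\int_{\R^d}Ew(x+z)\,\nu(\der z),\quad x\in\oB ,
\end{equation}
and write $L=q'-\cL$ and $A=L-K$. Then \eqref{orig} becomes
\begin{equation}\label{hjb}
\max\{Au-h,\ |Du|^2-1\}=0\ \text{ a.e. in }B,\qquad u=0\ \text{ on }\partial B .
\end{equation}
We also consider the penalized problem used in \cite{evans,mf,km},
\begin{equation}\label{pen}
Au+\psi_\varepsilon(|Du|^2)=h\ \text{ a.e. in }B,\qquad u=0\ \text{ on }\partial B .
\end{equation}
Here $\varepsilon\in(0,1)$ and $\psi_\varepsilon(r)=\psi((r-1)/\varepsilon)$, where $\psi$ is a fixed smooth non-decreasing function with $\psi(r)=0$ for $r\le0$ and $\psi(r)=r-1$ for $r\ge2$. A \emph{solution} of either problem is required to belong to $C^{0,1}(\oB)\cap W^{2,p}_{\rm loc}(B)$ for some $p>d$.

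Our first three theorems do not use the special form \eqref{K}. Of the following hypotheses, (H1) and (H2) are always assumed, and (H3) and (H4) only where we say so.

\medskip
\noindent\textbf{Hypotheses}
{\it
\begin{enumerate}[(H1)]
\item The matrix $\sigma$ is symmetric and positive definite, $\gamma\in\R^d$, and $q'>0$.
\item The operator $K:\Cz\to C(\oB)$ is linear and bounded. The signed measures $k_x$ on $B$ defined by $Kw(x)=\int w\,\der k_x$ satisfy $k_x(\{x\})=0$ for a.e. $x\in B$.
\item For every $k\ge1$, $K$ maps $\Cz\cap C^k(\oB)$ into $C^k(\oB)$.
\item For some $\alpha\in(0,1)$, $K$ maps $\Cz\cap C^{0,1}(\oB)$ into $C^{1,\alpha}(\oB)$.
\end{enumerate}}

Hypothesis (H2) says that no part of the discount is hidden in $K$. The operator \eqref{K} always satisfies it, and satisfies (H3) if $E$ is smooth; see Lemma \ref{atoms}. Define
\begin{equation}\label{rho}
\rho=\rho(K)=\sup_{w\in\Cz\setminus\{0\}}\ \min\left\{\frac{\|(Kw)^+\|}{\|w^+\|},\ \frac{\|(Kw)^-\|}{\|w^-\|}\right\},
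\end{equation}
where $w^\pm=\max\{\pm w,0\}$ and a quotient with denominator zero is read as $+\infty$.

\begin{teor}\label{T1}
\begin{enumerate}[(i)]
\item If $q'>\rho$, then \eqref{hjb} has at most one solution for every $h\in C(\oB)$.
\item If $q'<\rho$, then there is $h\in C(\oB)$, of unrestricted sign, for which \eqref{hjb} has two different solutions. Under (H3), the cost and both solutions can be taken in $C^\infty(\oB)$.
\end{enumerate}
\end{teor}

\begin{teor}\label{T2}
Problem \eqref{pen} has at most one solution for all $h\in C(\oB)$ and all $\varepsilon\in(0,1)$ if and only if $q'\ge\rho$. If $q'>\rho$, the solution exists. If $q'<\rho$, then for every sufficiently small $\varepsilon$ some $h\in C(\oB)$ has two solutions; under (H3), these three functions can be taken in $C^\infty(\oB)$.
\end{teor}

When $q'=\rho$, uniqueness for \eqref{hjb} holds for some operators $K$ and fails for others; see Remark \ref{endpoint}. The threshold involves neither $\sigma$ nor $\gamma$. This is a non-linear effect: comparison with $R^2-|x|^2$ shows that the linear problem $Au=h$ has at most one solution for every $q'>0$ once $\tr\sigma$ is large. Also, the contraction argument requires $q'>\|K\|$, while $\rho$ is at most $\|K\|$ and can be much smaller; see Lemma \ref{rhoprop}.

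For positive costs and non-negative solutions, which is the setting of \cite{mf}, the relevant property is a different one. Call $K$ \emph{positive} if $Kw\ge0$ whenever $0\le w\in\Cz$.

\begin{teor}\label{T3}
\begin{enumerate}[(i)]
\item Let $K$ be positive and let $q'>0$ be arbitrary. Under (H4), problem \eqref{hjb} has a non-negative solution for every non-negative $h\in C^2(\oB)$. If $h\in C(\oB)$ and $\min h>0$, it has at most one non-negative solution.
\item If $K$ is not positive, then for every sufficiently large $q'$ there is $h\in C^\infty(\oB)$ with $\min h>0$ for which neither \eqref{hjb} nor \eqref{pen} has a non-negative solution.
\end{enumerate}
\end{teor}

We now return to extension operators. Write $Ew(\xi)=\int w\,\der\pi_\xi$, where $\pi_\xi$ is a signed measure on $\oB$, and let $\|E\|_0$ be the norm of $E$ on $\Cz$. We say that $E$ \emph{does not charge the boundary} if $|\pi_\xi|(\partial B)=0$ whenever $|\xi|>R$. Stein's operator has this property. We call $E$ \emph{radial} if for each $r>0$ there is a signed measure $\beta_r$ on $(0,R]$ such that $Ew(r\omega)=\int w(s\omega)\beta_r(\der s)$ for all unit vectors $\omega$.

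\begin{teor}\label{T4}
Fix $\sigma$ and $\gamma$, and let $K$ be given by \eqref{K}.
\begin{enumerate}[(i)]
\item The supremum of $\rho/\nu_0$ over all non-zero densities $\kappa\in C_c^\infty(\R^d)$ equals $\|E\|_0$ if $E$ is radial. It exceeds $1$ if $E$ is of class $C^1$ and does not charge the boundary.
\item For every $E$ of class $C^1$ and every $\Theta>0$, there are a density $\kappa\in C_c^\infty(\R^d)$, a discount $q>\Theta\nu_0$ and a cost $h\in C^\infty(\oB)$ with $\min h>0$ for which \eqref{orig} has no solution.
\item Let $\kappa$ be bounded and H\"older continuous on $\R^d$, and positive on $\overline{B_{2R}(0)}$. Then there is a smooth $E$ such that, for every $q>0$ and every non-negative $h\in C^2(\oB)$, problem \eqref{orig} has exactly one solution, and this solution is non-negative.
\end{enumerate}
\end{teor}

For example, take the classical reflection $Ew((R+t)\omega)=3w((R-t)\omega)-2w((R-2t)\omega)$, cut off away from $t=0$. Then $\|E\|_0=5$. Hence $q>4\nu_0$ guarantees uniqueness for all $\nu$ and $h$, and the constant $4$ cannot be lowered.

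For $\Theta=3$, the data in part (ii) satisfy all the hypotheses of \cite{mf}. Thus the existence statement in \cite[Thm.~1.1]{mf} needs an additional assumption. By Theorem \ref{T3}(ii), so does the non-negativity statement in \cite[Thm.~1.2]{mf}. Theorems \ref{T3}(i) and \ref{T4}(iii) give such assumptions for \eqref{orig}, and under them the discount need not be large.

Theorem \ref{T1} has a finite-dimensional relative. A linear complementarity problem is uniquely solvable for all data exactly when its matrix is a $P$-matrix \cite{stw}, and Rump's sign-real spectral radius \cite{rump} describes that property by a max--min formula in the spirit of \eqref{rho}. We do not use these results. Our uniqueness proof adapts Evans' comparison argument. The main work lies in the converse, which has three steps. We first deform a nearly optimal function in \eqref{rho} into a function $w_0$ with at most three critical points, at each of which $Aw_0=0$. We then concentrate $Aw_0$ on many small balls that avoid the critical points. Finally, we make the gradient constraint active on each ball for exactly one of two functions whose difference is close to a small multiple of $w_0$.

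\subsection{Probabilistic interpretation}

This subsection is not used in the proofs. Let $Y$ be the sum of a Brownian motion with covariance $\sigma$ and drift $\gamma$ and of an independent compound Poisson process with L\'evy measure $\nu$. Let $X_t=x+Y_t-\int_0^tb_s\,\der s$ for a bounded control $b$, and let $T$ be the exit time from $B$. For $u\in C^2(\oB)$, It\^o's formula gives
\[
u(x)=\mathbb E\int_0^Te^{-qt}\bigl(Au(X_t)+\langle b_t,Du(X_t)\rangle\bigr)\der t+\mathbb E\bigl[e^{-qT}Eu(X_T)\bigr].
\]
If $u\in\Cz$, paths that leave $B$ continuously do not contribute to the last term, but paths that jump out do. The extension operator therefore imposes an exit cost that depends on the unknown value function, with weights of both signs. This term is omitted in \cite[Lemma~1.5]{mf}, from which non-negativity is deduced there.

Formula \eqref{rho} can be read as follows. A rapidly oscillating cost can make it optimal to carry the process very quickly to a point where $Kw$ is largest or smallest, and to keep it there. The diffusion then has no time to act.

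\medskip
Throughout, $B_r(x)$ is an open ball, $|S|$ is the Lebesgue measure of a set $S$, and $\|w\|_{C^1}=\|w\|+\||Dw|\|$. We fix $p\in(d,\infty)$ and put $\cW=W^{2,p}(B)\cap\Cz$. This space embeds compactly in $C^1(\oB)$.

Section \ref{S2} collects properties of $E$, $K$ and $\rho$. Section \ref{S3} contains the main construction and the proof of Theorem \ref{T2}. The results on the HJB equation are proved in Section \ref{S4}. Two proofs are postponed to the appendix.

\section{Extension operators and properties of the integral operator}\label{S2}

\begin{lema}\label{atoms}
\begin{enumerate}[(i)]
\item For every bounded linear $K:\Cz\to C(\oB)$, we have $k_x(\{y\})=0$ for a.e. $(x,y)\in B\times B$.
\item The operator \eqref{K} satisfies (H2). If $E$ is smooth, it satisfies (H3).
\end{enumerate}
\end{lema}

\begin{proof}
For $y\in B$ and $n\ge1$, let $\phi_{n,y}(z)=\bigl(1-n|z-y|/(R-|y|)\bigr)^+$. This is an element of $\Cz$ that depends continuously on $y$. Hence $k_x(\{y\})=\lim_nK\phi_{n,y}(x)$ is a Borel function of $(x,y)$. For each $x$ it is non-zero for at most countably many $y$, so Fubini's theorem gives (i).

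In the same way, $\pi_\xi(\{x\})=0$ for a.e. $(\xi,x)\in\R^d\times B$. By dominated convergence, the operator \eqref{K} takes values in $C(\oB)$ and satisfies
\[
k_x(\{x\})=\int_{\R^d}\pi_\xi(\{x\})\,\kappa(\xi-x)\,\der\xi .
\]
This vanishes for a.e. $x$. Hypothesis (H3) follows by differentiating under the integral in \eqref{K}.
\end{proof}

\begin{lema}\label{rhoprop}
\begin{enumerate}[(i)]
\item We have $\sup_xk_x^+(B)\le\rho\le\|K\|=\sup_x|k_x|(B)$. In particular, $\rho=\|K\|$ if $K$ is positive. If $k_x=k$ does not depend on $x$, then $\rho=k^+(B)$.
\item Let $q'>\rho$ and $\eta\ge0$. If $w\in\Cz$ satisfies $q'\|w^\pm\|\le\|(Kw)^\pm\|+\eta$ for both signs, then
\begin{equation}\label{Cstar}
\|w\|\le C_*\eta,\qquad C_*=\frac1{q'-\rho}+\frac{\|K\|}{(q'-\rho)^2}.
\end{equation}
\end{enumerate}
\end{lema}

\begin{proof}
Restricting \eqref{rho} to non-negative functions gives
\begin{equation}\label{onesign}
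\|(Kv)^+\|\le\rho\|v\|\qquad\text{for }0\le v\in\Cz ,
\end{equation}
and hence the lower bound in (i). For the upper bound, use the sign for which $\|w^\pm\|=\|w\|$. If $Kw$ is always constant, the minimum in \eqref{rho} is zero for every $w$ that changes sign. Only functions of one sign then matter, and $\rho=k^+(B)$.

For (ii), the definition of $\rho$ shows that for at least one sign we have $w^\pm=0$ or $\|(Kw)^\pm\|\le\rho\|w^\pm\|$. Replacing $w$ by $-w$ if necessary, we may assume that this is the minus sign. Then $\|w^-\|\le\eta/(q'-\rho)$. By \eqref{onesign},
\[
q'\|w^+\|\le\|(Kw)^+\|+\eta\le\rho\|w^+\|+\|K\|\,\|w^-\|+\eta ,
\]
and \eqref{Cstar} follows.
\end{proof}

The next operator is Stein's construction, applied along radii and with a large dilation factor.

\begin{lema}\label{thin}
For every $\eta>0$ there is a smooth extension operator $E$, bounded on all the spaces $C^{k,\alpha}$ with $k\ge0$ and $\alpha\in[0,1]$, such that every $Ew$ is supported in $B_{R+\eta}(0)$ and
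\[
\int_{|\xi|>R}|Ew(\xi)|\,\der\xi\le\eta\int_B|w|\,\der x .
\]
\end{lema}

\begin{proof}
By \cite[Ch.~VI, \S3.2]{stein}, there is a continuous, rapidly decreasing function $\varphi$ on $[1,\infty)$ with $\int\varphi=1$ and $\int\lambda^n\varphi(\lambda)\der\lambda=0$ for all $n\ge1$. Let $0\le\theta\le1$ be smooth, with $\theta(s)=0$ for $s\le R/2$ and $\theta(s)=1$ for $s\ge3R/4$. For $s\le R$ and $|\omega|=1$, put $\widetilde w(s,\omega)=\theta(s)w(s\omega)$, read as zero when $s\le R/2$. For $\Lambda\ge2$ and $t>0$, define
\[
Ew((R+t)\omega)=\int_1^\infty\widetilde w\bigl(R-(\Lambda\lambda-1)t,\ \omega\bigr)\varphi(\lambda)\,\der\lambda .
\]
Since $\int(1-\Lambda\lambda)^n\varphi(\lambda)\der\lambda=1$ for all $n\ge0$, the derivatives from the two sides of $\partial B$ agree. The rapid decay of $\varphi$ gives the bounds in $C^{k,\alpha}$. The integral vanishes for $t\ge R/(2\Lambda-2)$. Integrating first in $t$, we get
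\[
\int_{|\xi|>R}|Ew|\,\der\xi\le\frac{4^{d-1}\|\varphi\|_{L^1}}{\Lambda-1}\int_B|w|\,\der x .
\]
It remains to take $\Lambda$ large.
\end{proof}

\section{Linear and non-linear Dirichlet problems}\label{S3}

\subsection{Comparison for the differential operator}

We use Bony's maximum principle \cite{bony} in the following form. If $z\in W^{2,p}_{\rm loc}(B)$ has a local maximum at $x^*\in B$, and $Lz\le F$ a.e. near $x^*$ with $F$ continuous, then $q'z(x^*)\le F(x^*)$. The next lemma is the standard argument of \cite{evans}.

\begin{lema}\label{comp}
Let $u,v\in\Cz\cap W^{2,p}_{\rm loc}(B)$ and $f,g\in C(\oB)$. Assume one of the following:
\begin{enumerate}[(a)]
\item $Lu\le f$ and $|Du|\le1$ a.e. in $B$, and $Lv\ge g$ a.e. in $\{|Dv|<1\}$;
\item $Lu+H(Du)\le f$ and $Lv+H(Dv)\ge g$ a.e. in $B$, for some continuous function $H$.
\end{enumerate}
Then $q'\|(u-v)^+\|\le\|(f-g)^+\|$.
\end{lema}

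\begin{proof}
In case (a), let $t\in(0,1)$ and suppose that $tu-v$ has a positive maximum, attained at $x^*\in B$. Then $|Dv(x^*)|=t|Du(x^*)|<1$, so $L(tu-v)\le tf-g$ a.e. near $x^*$. Hence $q'\|(tu-v)^+\|\le\|(tf-g)^+\|$, and we let $t\to1$. In case (b), apply Bony's principle to $u-v$ with $F=f-g-H(Du)+H(Dv)$. At an interior maximum, $F$ equals $f-g$.
\end{proof}

\begin{prop}\label{stab}
Let $u_1,u_2$ be solutions of \eqref{hjb}, or solutions of \eqref{pen}, with costs $h_1,h_2$. Then $w=u_1-u_2$ satisfies
\begin{equation}\label{twosided}
q'\|w^\pm\|\le\|(Kw)^\pm\|+\|h_1-h_2\|.
\end{equation}
If $q'>\rho$, then $\|u_1-u_2\|\le C_*\|h_1-h_2\|$.
\end{prop}

\begin{proof}
Apply Lemma \ref{comp} in both orders with the right-hand sides $h_i+Ku_i$, and then Lemma \ref{rhoprop}(ii).
\end{proof}

\subsection{The linear Dirichlet problem below the threshold}\label{below}

In this subsection we assume $q'<\rho$. This assumption enters only through the following proposition, which is proved in the appendix.

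\begin{prop}\label{morse}
There is $w_0\in C^\infty(\oB)\cap\Cz$ with the following properties. Its gradient does not vanish on $\partial B$. It has at most three critical points in $B$, all non-degenerate. At each of them, $Aw_0=0$.
\end{prop}

The operator $L:\cW\to L^p(B)$ is an isomorphism \cite[Thm.~9.15]{gt}, and $K:\cW\to L^p(B)$ is compact. So $A:\cW\to L^p(B)$ is an isomorphism as soon as it is injective. Under (H3), if $w\in\cW$ and $Aw\in C^\infty(\oB)$, then $w\in C^\infty(\oB)$. Indeed, $w\in C^k(\oB)$ with $k\ge1$ implies $Lw\in C^k(\oB)$, and then $w\in C^{k+1}(\oB)$ by Schauder theory.

If $Aw=0$ for some non-zero $w\in\cW$, then all small multiples of $w$ solve both \eqref{hjb} and \eqref{pen} with $h=0$. In that case the non-uniqueness statements of Theorems \ref{T1} and \ref{T2} hold. \emph{We therefore assume in the rest of this subsection that $A$ is an isomorphism.} The next estimate is also proved in the appendix.

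\begin{lema}\label{pot}
For each $x_0\in B$ there is a constant $C$ such that $\|A^{-1}G\|_{C^1}\le Cr\|G\|_{L^\infty}$ for all small $r>0$ and all $G\in L^\infty(B)$ that vanish a.e. outside $B_r(x_0)$.
\end{lema}

We now show that the source $Aw_0$ can be redistributed freely on a small scale. Put $v_d=|B_{1/10}(0)|$.

\begin{lema}\label{sources}
There are a finite non-empty family of non-overlapping closed cubes $Q_j\subset B$ with a common side $\delta$, real numbers $g_j$, unit vectors $n_j$, and constants $c_1,C_1>0$ with the following property. Call $G\in L^\infty(B)$ \emph{admissible} if it vanishes outside the cubes and, for each $j$,
\[
\int_{Q_j}G\,\der x=\delta^dg_j,\qquad |G|\le2|g_j|/v_d\ \text{ a.e. in }Q_j .
\]
Then for every admissible $G$, the function $w=A^{-1}G$ satisfies
\begin{equation}\label{transv}
\|w\|_{C^1}\le C_1,\qquad\langle n_j,Dw\rangle\ge2c_1\ \text{ on each }Q_j .
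\end{equation}
\end{lema}

\begin{proof}
Let $Z$ be the critical set of $w_0$, and let $G_0=Aw_0$. The function $G_0$ is continuous and vanishes on $Z$. By Proposition \ref{morse}, $|Dw_0|\ge c_0\dist(\cdot,Z)$ on $\oB$ for some $c_0>0$. Put
\[
\Omega=\{x\in B:\dist(x,Z)>r\},\qquad w_r=A^{-1}(G_0\mathbf 1_\Omega).
\]
Lemma \ref{pot}, applied at each point of $Z$, gives $\|w_r-w_0\|_{C^1}=o(r)$ as $r\to0$. We can therefore fix $r$ so small that $\Omega$ is non-empty and $|Dw_r|\ge c_0r/2=:3c_1$ on $\Omega$.

For $\delta>0$, let $Q_j=y_j+[-\delta/2,\delta/2]^d$ run over the cubes with $y_j\in\delta\mathbb Z^d$ that are contained in $\Omega$. Put $g_j=G_0(y_j)$ and $n_j=Dw_r(y_j)/|Dw_r(y_j)|$.

Suppose that $\delta_n\to0$ and that $G_n$ is admissible for $\delta_n$. The functions $G_n$ are uniformly bounded. Testing them against continuous functions shows that $G_n\to G_0\mathbf 1_\Omega$ weakly in $L^p(B)$. Since $A^{-1}:L^p(B)\to C^1(\oB)$ is compact, $A^{-1}G_n\to w_r$ in $C^1(\oB)$. Thus $\|A^{-1}G-w_r\|_{C^1}\to0$ as $\delta\to0$, uniformly over admissible $G$. Since $Dw_r$ is uniformly continuous, \eqref{transv} holds for small $\delta$ with $C_1=\|w_r\|_{C^1}+1$.
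\end{proof}

Fix these cubes, with centres $y_j$, and let $P_j=\overline{B_{\delta/10}(y_j)}$. Choose a smooth function $\ell$ on $[0,\infty)$ such that
\[
\ell(s)=s\ \text{ for }s\le\tfrac1{10},\qquad|\ell'(s)|<1\ \text{ for }s>\tfrac1{10},\qquad\ell(s)=0\ \text{ for }s\ge\tfrac25 .
\]
Writing $x=y_j+\delta s\omega$ with $s\ge0$ and $|\omega|=1$, define
\[
U_j(x)=-\sgn(g_j)\,\delta\,\ell(s)\langle n_j,\omega\rangle,\qquad U=\sum_jU_j ,
\]
where $\sgn0=0$. Each $U_j$ is smooth and supported in the interior of $Q_j$, and
\[
DU_j=-\sgn(g_j)\Bigl[\ell'(s)\langle n_j,\omega\rangle\omega+\frac{\ell(s)}s\bigl(n_j-\langle n_j,\omega\rangle\omega\bigr)\Bigr].
\]
Since $|\ell(s)|<s$ for $s>1/10$, it follows that
\begin{equation}\label{DU}
DU=-\sgn(g_j)\,n_j\ \text{ on }P_j,\qquad|DU|<1\ \text{ outside }\bigcup_{g_j\ne0}P_j .
\end{equation}

\begin{lema}\label{pair}
There are open sets $V_+,V_-$, a function $\chi\in C_c^\infty(B)$ and constants $\tau,c_2>0$ such that
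\[
\bigcup_{\pm g_j>0}P_j\subset V_\pm\subset\bigcup_{\pm g_j>0}Q_j
\]
and the following holds. For every admissible $G$, with $w=A^{-1}G$, the functions
\begin{equation}\label{v12}
v_1=U+\tau\chi w,\qquad v_2=U-\tau(1-\chi)w
\end{equation}
are different, satisfy $Av_1-Av_2=\tau G$, and have these properties:
\begin{enumerate}[(a)]
\item on $V_+$, $v_2=U$ and $|Dv_1|\le1-c_2$;
\item on $V_-$, $v_1=U$ and $|Dv_2|\le1-c_2$;
\item on the rest of $\oB$, each of $|DU|$, $|Dv_1|$ and $|Dv_2|$ is at most $1-c_2$.
\end{enumerate}
If $G$ is smooth, then $Av_1,Av_2\in C(\oB)$, and under (H3) also $v_1,v_2\in C^\infty(\oB)$.
\end{lema}

\begin{proof}
Choose open balls $V_j$ with $P_j\subset V_j\subset B_{\delta/5}(y_j)$ on which $|DU+\sgn(g_j)n_j|\le c_1/C_1$. Let $V_\pm$ be the union of those with $\pm g_j>0$. Choose $\chi$ equal to $1$ on $V_+$ and to $0$ on $V_-$. By \eqref{transv},
\[
\langle DU,Dw\rangle\le-c_1\ \text{ on }V_+,\qquad\langle DU,Dw\rangle\ge c_1\ \text{ on }V_- .
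\]
Hence $|Dv_1|^2$ on $V_+$, and $|Dv_2|^2$ on $V_-$, are at most $1-2\tau c_1+\tau^2C_1^2$. On the compact set $\oB\setminus(V_+\cup V_-)$, the maximum of $|DU|$ is less than $1$ by \eqref{DU}. Moreover $|Dv_i-DU|\le C\tau$, with $C$ independent of $G$. So (a)--(c) hold if we take first $\tau$ and then $c_2$ small.

We have $v_1-v_2=\tau w$, which is non-zero by \eqref{transv}. If $G$ is smooth, then $Lw=G+Kw$ is continuous. Since $w\in C^1(\oB)$, so is $L(\chi w)$, and hence so are the $Av_i$. Under (H3), $w$ is smooth, as noted above.
\end{proof}

\subsection{The penalized problem}

\begin{proof}[Proof of Theorem \ref{T2}. Uniqueness]
Let $w\neq0$ be the difference of two solutions with the same cost. Then $Lw+\langle b,Dw\rangle=Kw$ for a bounded vector field $b$. Suppose that $M=\|w^+\|>0$ and $Kw\le q'M$ on $\oB$. Then $z=w-M$ satisfies $Lz+\langle b,Dz\rangle\le0$ and has the interior maximum $0$. By the strong maximum principle \cite[Thm.~9.6]{gt}, $w\equiv M$, which contradicts the boundary condition. Hence $\|(Kw)^+\|>q'\|w^+\|$ whenever $w^+\ne0$. The same argument applies to $-w$. Therefore $\rho>q'$.
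\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}. Existence]
Let $q'>\rho$. The map $\mathcal Tv=L^{-1}\bigl(h+Kv-\psi_\varepsilon(|Dv|^2)\bigr)$ is continuous and compact on $C^1(\oB)\cap\Cz$. Suppose that $u=t\mathcal Tu$ with $t\in[0,1]$. Comparing $u$ with $0$ by Lemma \ref{comp}(b), we get $q'\|u^\pm\|\le\|(Ku)^\pm\|+\|h\|$. Hence $\|u\|\le C_*\|h\|$, and
\[
|u-\cL u|\le C(1+|Du|^2),
\]
with $C$ independent of $u$ and $t$. By the a priori estimate of Amann and Crandall \cite{ac}, the functions in $\cW$ that satisfy this inequality with a given $C$ form a bounded subset of $\cW$. The Leray--Schauder theorem \cite[Thm.~11.3]{gt} now gives a fixed point of $\mathcal T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}. Non-uniqueness]
Let $q'<\rho$. As explained in Subsection \ref{below}, we may assume that $A$ is an isomorphism. For $g_j\ne0$ and $a\ge0$, consider the function $\psi_\varepsilon\bigl((1+\varepsilon a)|DU_j|^2\bigr)$. By \eqref{DU}, it takes values in $[0,\psi(a)]$ and equals $\psi(a)$ on $P_j$. Its integral is continuous in $a$, vanishes at $a=0$, and is at least $\psi(a)v_d\delta^d$. So the integral equals $\tau\delta^d|g_j|$ for some $a=a_j$, and then
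\begin{equation}\label{aj}
\psi(a_j)\le\tau|g_j|/v_d .
\end{equation}
In particular, $a_j$ is bounded independently of $\varepsilon$. Put $\widetilde U=\sum_{g_j\ne0}(1+\varepsilon a_j)^{1/2}U_j$. For all small $\varepsilon$ we have $|D\widetilde U-DU|\le c_2$.

Define $G=\tau^{-1}\sgn(g_j)\,\psi_\varepsilon(|D\widetilde U|^2)$ on each $Q_j$, and $G=0$ elsewhere. This function is admissible by \eqref{aj} and the choice of $a_j$. The functions $G^\pm$ are smooth, and by Lemma \ref{pair}(c) they vanish outside $V_\pm$. Let $v_1,v_2$ be given by \eqref{v12}, and put $u_i=v_i+\widetilde U-U$. By Lemma \ref{pair}, we have $u_2=\widetilde U$ on $V_+$ and $|Du_2|\le1$ elsewhere. Likewise $u_1=\widetilde U$ on $V_-$ and $|Du_1|\le1$ elsewhere. Hence
\[
\psi_\varepsilon(|Du_1|^2)=\tau G^-,\qquad\psi_\varepsilon(|Du_2|^2)=\tau G^+,\qquad Au_1-Au_2=\tau G^+-\tau G^- .
\]
Thus $u_1$ and $u_2$ are different solutions of \eqref{pen} with the cost $h=Au_2+\tau G^+$. The regularity statements follow from Lemma \ref{pair}.
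\end{proof}

\section{Uniqueness, existence and sign for the HJB equation}\label{S4}

\subsection{Proof of Theorem \ref{T1}}

\begin{proof}
Part (i) is contained in Proposition \ref{stab}. For (ii), we may again assume that $A$ is an isomorphism. Choose $\phi\in C_c^\infty(B_{1/10}(0))$ with $0\le\phi\le2/v_d$ and $\int\phi=1$. The function
\[
G(x)=\sum_jg_j\,\phi\Bigl(\frac{x-y_j}\delta\Bigr)
\]
is admissible, and $G^\pm$ are smooth. Let $v_1,v_2$ be given by \eqref{v12}, and put $h=Av_2+\tau G^+$. Then
\[
Av_1-h=-\tau G^-\le0,\qquad Av_2-h=-\tau G^+\le0 .
\]
By Lemma \ref{pair} and \eqref{DU}, $|Dv_i|\le1$ on $\oB$. If $G^+(x)>0$, then $x$ lies in a ball $P_j$ with $g_j>0$, where $|Dv_2|=|DU|=1$. If $G^-(x)>0$, then in the same way $|Dv_1(x)|=1$. So both functions solve \eqref{hjb}. The regularity statements follow from Lemma \ref{pair}.
\end{proof}

\begin{rem}
The sign of $h$ can be traded for a constant exit cost. Suppose that $K$ is given by \eqref{K} and that $E1\le1$. Then $A1\ge q>0$. Adding a large constant $c$ to both solutions, and $cA1$ to $h$, gives two positive solutions for one positive cost, with boundary value $c$. With boundary value zero this is impossible in general, by Theorem \ref{T3}(i).
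\end{rem}

\begin{rem}\label{endpoint}
Both behaviours occur when $q'=\rho$. If the supremum in \eqref{rho} is not attained, then \eqref{twosided} gives uniqueness. This is the case for $Kw=q'|B|^{-1}\int_Bw$.

Now take $\cL=\Delta$ and $Kw=q'w(0)$, so that again $\rho=q'$. Let $G\ge0$ be a non-zero smooth radial function supported in $\{R/3\le|x|\le R/2\}$. Let $y$ be the radial solution of $\Delta y-q'y=G$ that vanishes for $|x|\le R/3$. It is non-decreasing in $|x|$, and $w=y(R)-y$ satisfies $Aw=G$. Let $u\in\Cz$ be smooth and radial, with radial derivative in $[0,1]$ and equal to $1$ for $|x|\ge R/3$. For small $\tau>0$, both $u$ and $u+\tau w$ solve \eqref{hjb} with $h=Au+\tau G$.
\end{rem}

\subsection{Proof of Theorem \ref{T3}}

\begin{proof}[Proof of (i)]
We use the following result for the equation without jumps. If $0\le f\in C^{1,\alpha}(\oB)$, then the problem $\max\{Lu-f,|Du|^2-1\}=0$ with zero boundary values has a non-negative solution $Sf\in C^{0,1}(\oB)\cap W^{2,p}_{\rm loc}(B)$. This is a special case of \cite[Thm.~1.1]{km}, and for smoother $f$ it is due to Evans \cite{evans}.

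The non-negative $1$-Lipschitz functions in $\Cz$ form a compact convex set. By (H4) and the positivity of $K$, the map $w\mapsto S(h+Kw)$ sends this set into itself. It is continuous by Lemma \ref{comp}. Schauder's theorem gives a fixed point, which is a non-negative solution of \eqref{hjb}.

For uniqueness we use Krasnosel'ski\u\i's argument for concave operators \cite{kr}. Let $u_1,u_2$ be non-negative solutions, and let $t$ be the largest number in $[0,1]$ with $tu_1\le u_2$. Put $\zeta=c(R^2-|x|^2)$, with $c>0$ so small that $|D\zeta|\le1$ and $L\zeta\le\min h$. The function $u=tu_1+(1-t)\zeta$ satisfies $|Du|\le1$ and
\[
Lu\le h+K(tu_1)\le h+Ku_2 .
\]
Lemma \ref{comp} gives $u\le u_2$. Since $u_1\le R-|x|$, we have $\zeta\ge cRu_1$. Hence $(t+(1-t)cR)u_1\le u_2$, which forces $t=1$. Thus $u_1\le u_2$, and by symmetry $u_1=u_2$.
\end{proof}

The next lemma is used both for part (ii) and for the non-existence result. We write $\cL^*$ for the formal adjoint of $\cL$.

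\begin{lema}\label{test}
Suppose that $Kw(x_0)<0$ for some non-negative $w\in\Cz$ and some $x_0\in\oB$. If $x_0\in B$, suppose also that $k_{x_0}(\{x_0\})=0$. Then there are a non-negative $v\in C_c^\infty(B)$ and constants $r,c,C_2,q_0>0$ with the following property. Let $q'\ge q_0$, $N\ge1$ and $h=q'v+c$. Let $u$ solve \eqref{hjb} or \eqref{pen}, with $\cL$ replaced by $\cL/N$. Then
\begin{equation}\label{testineq}
q'\int u\phi\,\der x\le-2c+\frac{C_2}{Nq'}\|\cL^*\phi\|_{L^1}
\end{equation}
for every non-negative $\phi\in C_c^\infty(B\cap B_r(x_0))$ with $\int\phi=1$.
\end{lema}

\begin{proof}
By cutting off, mollifying and scaling $w$, we find a non-negative $v\in C_c^\infty(B\setminus\{x_0\})$ with $|Dv|\le1$ and $Kv(x_0)<0$. Choose $r,c>0$ so that $v=0$ and $Kv\le-4c$ on $O=B\cap B_r(x_0)$. Put
\[
C_2=4(c+\|\cL v\|+\|Kv\|),\qquad q_0=\|K\|\max\{2,C_2/c\}.
\]
The function $v$ solves the same problem as $u$, but with the cost $q'v-\cL v/N-Kv$. Since $q'\ge2\|K\|$, we have $C_*\le4/q'$. So Proposition \ref{stab} gives $\|u-v\|\le C_2/q'$. On $O$ we therefore have $|u|\le C_2/q'$ and $Ku\le-3c$, and hence
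\[
q'u-\cL u/N\le h+Ku\le-2c\qquad\text{a.e. in }O .
\]
Multiply by $\phi$ and integrate by parts.
\end{proof}

\begin{proof}[Proof of (ii)]
If $K$ is not positive, there is a non-negative $w\in\Cz$ with $Kw<0$ on a non-empty open subset of $B$. By (H2), this set contains a point $x_0$ to which Lemma \ref{test} applies. Take $N=1$ and fix $\phi$. For large $q'$, the right side of \eqref{testineq} is negative. So every solution with the cost $q'v+c$ is negative somewhere.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}

\begin{proof}
We use the following observation in (i) and (ii). Fix $w\in\Cz$ and $z_0\in\R^d$. If $\kappa$ is a smooth probability density supported close enough to $z_0$, then $Kw$ is as close as we wish to $Ew(\cdot+z_0)$, uniformly on $\oB$.

(i) We always have $\rho\le\|K\|\le\|E\|_0\nu_0$. Let $E$ be radial and let $0<\lambda<\|E\|_0$. Choose $\xi\ne0$ with $a:=|\pi_\xi|(B)>\lambda$, and then $\xi'\ne\xi$ with $|\xi'|=|\xi|$ and $|\xi'-\xi|<R$. The measures $\pi_\xi$ and $\pi_{\xi'}$ are carried by disjoint rays, so $|\pi_\xi-\pi_{\xi'}|(B)=2a$. Hence there is $w\in\Cz$ with $\|w\|\le1$ and $Ew(\xi)-Ew(\xi')>a+\lambda$. Both values have modulus at most $a$, so $Ew(\xi)>\lambda$ and $Ew(\xi')<-\lambda$. With $z_0=\xi$ we obtain $Kw(0)>\lambda$ and $Kw(\xi'-\xi)<-\lambda$. Thus $\rho\ge\lambda=\lambda\nu_0$.

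Now suppose that $E$ is of class $C^1$ and does not charge the boundary. Let $f=|x|^2/R^2$. On $\partial B$, the function $Ef$ equals $1$ and has a positive radial derivative. So $Ef(\xi)>1$ for some $\xi$ with $|\xi|>R$. Cutting off $f$ near $\partial B$ gives $w\in\Cz$ with $0\le w\le1$ and $Ew(\xi)>1$. With $z_0=\xi$ we get $\rho\ge Kw(0)>1=\nu_0$.

(ii) Let $w=R^2-|x|^2$. Since $E$ is of class $C^1$, we have $Ew(\xi)<0$ for some $\xi$ outside $\oB$. Fix $x_0\in\partial B$ and take $z_0=\xi-x_0$, so that $Kw(x_0)<0$ and $\nu_0=1$. Apply Lemma \ref{test}, and fix $q>\Theta$ with $q'=q+1\ge q_0$. Choose $\phi$ supported within distance $c/q'$ of $\partial B$.

Every solution of \eqref{hjb} satisfies $u\ge-(R-|x|)$, so the left side of \eqref{testineq} is at least $-c$. For large $N$ this is a contradiction. Hence the problem with $\cL/N$ has no solution. That problem is equivalent to \eqref{orig} with the original $\cL$ and the data $Nq$, $N\nu$ and $Nh$.

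(iii) Let $\kappa_0>0$ be the minimum of $\kappa$ on $\overline{B_{2R}(0)}$. Take $E$ from Lemma \ref{thin}, with $\eta=\kappa_0/\sup\kappa$. For $w\in\Cz$ and $x\in\oB$,
\[
\Bigl|Kw(x)-\int_Bw(y)\kappa(y-x)\,\der y\Bigr|\le\kappa_0\int_B|w|\,\der y .
\]
Since $\kappa(y-x)\ge\kappa_0$ for $y\in B$, the operator $K$ is positive. The set $B_{2R}(0)\setminus(B-x)$ has measure at least $|B|$, so
\[
|Kw(x)|\le\bigl(\nu(B-x)+\kappa_0|B|\bigr)\|w\|\le\nu_0\|w\|.
\]
Thus $\rho\le\nu_0<q'$. Finally, if $w$ is Lipschitz, then $Ew$ is Lipschitz with compact support, and $DKw(x)=\int D(Ew)(\xi)\,\kappa(\xi-x)\,\der\xi$ is H\"older continuous. So (H4) holds. Theorems \ref{T3}(i) and \ref{T1}(i) complete the proof.
\end{proof}

\renewcommand\thesection{A}
\setcounter{equation}{0}
\section*{Appendix. Proofs of two technical results}

\begin{proof}[Proof of Proposition \ref{morse}]
Since $q'<\rho$, there is a non-zero $w\in\Cz$ for which the minimum in \eqref{rho} exceeds $q'$. Put $M=\|w^+\|$ and $m=\|w^-\|$. Replacing $w$ by $-w$ if necessary, we may assume that $M>0$. We first treat the case $m>0$.

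\smallskip
\emph{Step 1: two points and finitely many balls.} The sets $\{Kw>q'M\}$ and $\{Kw<-q'm\}$ meet $B$ in disjoint non-empty open sets. By (H2) and Lemma \ref{atoms}(i), we can choose $x_1\in B$ in the first and $x_2\in B$ in the second so that $\mu=|k_{x_1}|+|k_{x_2}|$ has no atom at $x_1$ or $x_2$. Fix $\eta>0$ with
\[
Kw(x_1)\ge q'M+2\eta,\qquad Kw(x_2)\le-q'm-2\eta ,
\]
and put $\eta'=\eta/(2\mu(B)+M+m)$.

By Vitali's covering theorem for Radon measures \cite[Thm.~2.8]{mattila}, an open set can be covered up to a $\mu$-null set by disjoint, arbitrarily small closed balls contained in it. So there are finitely many disjoint closed balls $D_j\subset B\setminus\{x_1,x_2\}$, with centres $z_j$, such that $\mu(B\setminus\bigcup D_j)\le\eta'$ and $|w-w(z_j)|\le\eta'$ on $D_j$. Suppose that $v\in\Cz$ satisfies
\begin{equation}\label{close}
-m\le v\le M\ \text{ on }\oB,\qquad|v-w(z_j)|\le\eta'\ \text{ on each }D_j .
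\end{equation}
Then $\int|v-w|\,\der\mu\le\eta$, and therefore
\begin{equation}\label{margin}
q'M-Kv(x_1)\le-\eta,\qquad-q'm-Kv(x_2)\ge\eta .
\end{equation}
Fix a third point $x_3\in B\setminus\{x_1,x_2\}$ outside all the balls.

\smallskip
\emph{Step 2: a model function.} On the closed unit ball, let $f=ab$, where $a=1-|x|^2$ and $b=|x-e_1/2|^2-1/16$. Then
\[
Df=2(a-b)x-ae_1 .
\]
On the unit sphere, $Df=-2bx\ne0$. At an interior critical point, $x=se_1$ and $2(a-b)s=a>0$, so $a-b$ has the sign of $s$.

The quartic $f(se_1)=(1-s^2)(s-\frac14)(s-\frac34)$ has exactly three critical points, all non-degenerate. They are a maximum $s_1\in(-1,\frac14)$, a minimum $s_2\in(\frac14,\frac34)$ and a maximum $s_3\in(\frac34,1)$. Its derivative at $0$ is $-1$, so $s_1<0$. At $s_ie_1$ the Hessian of $f$ is diagonal, and its last $d-1$ entries equal $2(a-b)$. Hence $f$ has exactly three critical points, all non-degenerate: a positive maximum, a negative minimum and a saddle.

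Let $g$ be an increasing diffeomorphism of $\R$ with $g(0)=0$, $g(\max f)=M$ and $g(\min f)=-m$. Put $F(x)=g(f(x/R))$. Then $F\in\Cz$ has range $[-m,M]$. Denote its maximum point, minimum point and saddle by $\xi_1,\xi_2,\xi_3$.

\smallskip
\emph{Step 3: rearranging the model.} Choose distinct non-critical points $p_j\in B$ of $F$ with $|F(p_j)-w(z_j)|<\eta'$. Since $d\ge2$, the compactly supported diffeomorphisms of $B$ act transitively on ordered $n$-tuples of distinct points, for every $n$; see \cite{mv}. Let $\Psi_1$ be such a diffeomorphism with $\Psi_1(x_i)=\xi_i$ and $\Psi_1(z_j)=p_j$ for all $i,j$.

Let $\theta_j\in C_c^\infty(B\setminus\{x_1,x_2,x_3\})$ have disjoint supports and equal $1$ on $D_j$. Let $\Psi_2$ be the flow of the field $-\sum_j\theta_j(x)(x-z_j)$ at a large time. It fixes the points $x_i$ and maps each $D_j$ into a ball around $z_j$ that is as small as we wish. So $v_0=F\circ\Psi_1\circ\Psi_2$ satisfies \eqref{close}.

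The critical points of $v_0$ are $x_1,x_2,x_3$, and $v_0(x_1)=M$, $v_0(x_2)=-m$. The Hessians $H_i=D^2v_0(x_i)$ are non-singular. They are, respectively, negative definite, positive definite and indefinite.

\smallskip
\emph{Step 4: adjusting the Hessians.} Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\sigma^{1/2}H_3\sigma^{1/2}$. Let $J$ be the symmetric matrix with the same eigenvectors and with eigenvalues $\sgn\lambda_k$. Put $N_1=N_2=I$ and $N_3=\sigma^{1/2}J\sigma^{-1/2}$.

For $i=1,2,3$, let $\Phi^i_s$ be the flow of a smooth vector field that equals $N_i(x-x_i)$ near $x_i$. We choose these fields with compact supports in $B$ that are disjoint from one another and from all the $D_j$. For $t\in\R^3$, put
\[
v_t=v_0\circ\Phi^1_{t_1}\circ\Phi^2_{t_2}\circ\Phi^3_{t_3}.
\]
Every $v_t$ satisfies \eqref{close}, agrees with $F$ near $\partial B$, and has the same critical points and critical values as $v_0$. Moreover $D^2v_t(x_i)=e^{t_iN_i^{\mathsf T}}H_ie^{t_iN_i}$. With $\alpha_i=\frac12|\tr(\sigma H_i)|>0$ for $i=1,2$, we obtain
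\begin{align*}
Av_t(x_1)&=\bigl[q'M-Kv_t(x_1)\bigr]+\alpha_1e^{2t_1},\\
Av_t(x_2)&=\bigl[-q'm-Kv_t(x_2)\bigr]-\alpha_2e^{2t_2},\\
Av_t(x_3)&=\bigl[q'v_0(x_3)-Kv_t(x_3)\bigr]-\tfrac12\sum_k\lambda_ke^{2t_3\sgn\lambda_k}.
\end{align*}
The brackets are bounded continuous functions of $t\in\R^3$, and the first two satisfy \eqref{margin}. The last sum tends to $\pm\infty$ as $t_3\to\pm\infty$, because eigenvalues of both signs occur.

So, for large $T$, the function $t\mapsto Av_t(x_i)$ is positive on one of the two faces $\{t_i=\pm T\}$ of the cube $[-T,T]^3$ and negative on the other. By the Poincar\'e--Miranda theorem \cite{kulpa}, three continuous functions with this property have a common zero $t$. We take $w_0=v_t$.

\smallskip
If $m=0$, we omit $x_2$, $x_3$ and everything that refers to them, and use $F=M(1-|x|^2/R^2)$. Steps 1, 3 and 4 are otherwise unchanged, with the intermediate value theorem at the end.
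\end{proof}

\begin{proof}[Proof of Lemma \ref{pot}]
Let $\Phi$ be the standard fundamental solution of $-\frac12\tr(\sigma D^2)$, and put $V=\Phi*G\in W^{2,p}_{\rm loc}(\R^d)$. For $0<|x|\le2R$ we have $|\Phi(x)|+|D\Phi(x)|\le C|x|^{1-d}$. Also $\int_{B_r(x_0)}|x-y|^{1-d}\der y\le Cr$ for every $x$. Hence $\|V\|_{C^1}\le Cr\|G\|_{L^\infty}$.

Fix $\theta\in C_c^\infty(B)$ equal to $1$ near $x_0$. For small $r$ we have $A(\theta V)=G+F$, where $F$ involves only $V$, $DV$ and $K(\theta V)$. Thus $\|F\|\le C\|V\|_{C^1}$. Since $A^{-1}G=\theta V-A^{-1}F$ and $A^{-1}:L^p(B)\to C^1(\oB)$ is bounded, the lemma follows.
\end{proof}

\end{document}
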